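# Data-Driven Tube-Based Stochastic Predictive Control with a Plant-Independent Margin for Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predictive controllers for linear systems can be designed from exact trajectory data, with guarantees under bounded disturbances and bounded noise on the measured state. The admissible noise, however, can be arbitrarily small compared with what the plant allows. We measure the noise relative to the largest invariant set of state–input pairs under exact state feedback. Above relative level one, no controller can certify the tightened constraints from its first measurement. We construct a scheme that is recursively feasible, meets the constraints and is input-to-state stable on $1-\varepsilon$ times the maximal region for exact state feedback. It requires the relative level to be at most some $m\le1/4$ with $n^c\sqrt m\log_2^3(1/m)\le\varepsilon\sigma/a$. Here $n$ is the total dimension, $c$ is an absolute constant, $a$ measures the asymmetry of the sets, and $\sigma>0$ is an assumed disturbance margin under exact state feedback. The threshold has no further dependence on the dynamics. Tube designs built on linear time-invariant observers admit no such threshold.

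## I. INTRODUCTION

The fundamental lemma [2] allows a predictive controller for a linear time-invariant (LTI) system to be built from one recorded trajectory. Kerz et al. [1] combine it with stochastic tubes and the first-step constraint of [3]. They assume exact offline data, bounded disturbances and bounded noise on the online state measurement. Their main results are recursive feasibility and input-to-state stability (ISS) on a region obtained from a robust control invariant set.

That set must absorb the measurement noise as if it were a fresh disturbance at every step. For $x_{k+1}=x_k+\tau(u_k+d_k)$ with $|u_k|\le1$, the noise must therefore be of order $\tau$, however wide the state constraints are. This leads to the question studied here: is there a relative sensor accuracy that suffices for all plants of a given dimension?

#### Related work

Later data-driven schemes mainly weaken the assumptions on the data. They dispense with recorded disturbances [4], allow sub-Gaussian disturbances [5], treat noisy offline measurements [6], or combine identification with stochastic output feedback [7].

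In model-based output feedback, the standard design applies tube-based model predictive control (MPC) to the state of a Luenberger observer [8]. Set-valued observers characterize what output feedback can achieve, through a problem whose state is itself a set [9], [10]. We know of no bound in this literature on the admissible measurement noise that is uniform over plants.

Steering an auxiliary copy of the plant toward the measurements is the *control with a guide* of Krasovskii and Subbotin [11], also used for input reconstruction [12]. Its classical error bounds depend on the plant. We also borrow polynomial potentials [13] and dyadic time intervals [14] from online learning, the peak gain bound of [15], and contractive polytopes [16].

#### Contribution

We keep the setting of [1] and assume in addition a positive disturbance margin under exact state feedback.

1. A nonlinear filter reduces the noisy problem to one with an exactly known state. The resulting relative tightening depends only on the dimension and the relative noise level (Theorem 1).
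2. Below the threshold in the abstract, the controller is recursively feasible and ISS on $1-\varepsilon$ times the largest region on which any controller can meet the same tightened constraints (Theorems 2 and 3). The admissible noise is within a factor polynomial in $n$, $a$, $1/\sigma$, $1/\varepsilon$ of what any controller certified from its first measurement can tolerate.
3. There are plants with arbitrarily small relative noise to which these theorems apply, while the scheme of [1] and all invariant tube designs with LTI observers are infeasible (Proposition 2).

#### Outline

Section II states the problem and Section III collects preliminaries. Section IV constructs the scheme, and Section V proves its closed-loop properties. Section VI treats linear observers, and Section VII concludes.

### NOTATION

We write $\oplus$ and $\ominus$ for the Minkowski sum and Pontryagin difference, and $\Delta\mathcal A=\mathcal A\oplus(-\mathcal A)$. The map $\pi$ sends $(x,u)$ to $x$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\|Y\|_\infty=\max_{|\zeta|=1}\|Y(\zeta)\|$. Logarithms have base two. With $n=n_x+n_u+n_d\ge3$, the relation $s\lesssim t$ means $s\le n^ct$ for an absolute constant $c$.

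## II. PROBLEM SETUP

Consider
$$x_{k+1}=Ax_k+Bu_k+Ed_k,\qquad \hat x_k=x_k+\mu_k, \tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, $d_k\in\mathbb R^{n_d}$ and $(A,B)$ controllable. Inputs must lie in a polytope $\mathcal U$, and states must lie in a bounded polytope $\mathcal X$ with probability at least $p$.

Let $\mathcal Z$ be a polytope with $\Pr(z+Ed_k\in\mathcal X)\ge p$ for all $z\in\mathcal Z$. If it is computed from samples, as in [1], this holds with the confidence of that computation. Define
$$\mathcal S=\{(x,u)\mid x\in\bar{\mathcal X},\ u\in\mathcal U,\ Ax+Bu\in\mathcal Z\}. \tag{2}$$
The bounded polytope $\bar{\mathcal X}\supseteq\mathcal Z\oplus E\mathcal D$, with $\mathcal D$ the disturbance set below, only restricts the initial state.

A run is *safe* if $(x_k,u_k)\in\mathcal S$ for all $k$. When $d_k$ is independent of the past, including $\mu_k$, safety implies the chance constraint conditionally on that past.

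### A. Available data

**Assumption 1.** An exact input–disturbance–state trajectory is available, and its joint input $(u,d)$ is persistently exciting of order $L+n_x+1$, where $L\ge1$ is the prediction horizon.

By [2], the trajectories of length $L+1$ then form the column space of the stacked Hankel matrices $H_u,H_d,H_x$ of that depth. In particular, the data determine $A,B,E$, which we use freely.

**Assumption 2.** We have $d_k\in\mathcal D$ and $\mu_k\in\mathcal M$. The sets $\mathcal S,\mathcal D,\mathcal M$ are known compact polytopes containing the origin, the first two in their interior.

Fix $a$ with $\Delta\mathcal S\subseteq a\mathcal S$ and $\Delta\mathcal D\subseteq a\mathcal D$. For symmetric sets, $a=2$.

### B. Desired properties

**Definition 1.** For $t\ge0$, a set $\mathcal G$ of state–input pairs is *$t$-invariant* if $[A\ B]\mathcal G\oplus tE\mathcal D\subseteq\pi\mathcal G$.

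Unions and closed convex hulls of $t$-invariant subsets of $\mathcal S$ are $t$-invariant. Hence there is a largest one, $\mathcal G_t^\star$, and it is compact and convex. Write $\mathcal G^\star=\mathcal G_1^\star$ and $\mathcal C^\star=\pi\mathcal G^\star$. These sets describe exact state feedback and do not depend on $\mathcal M$.

**Assumption 3.** For some $\sigma\in(0,1]$, we have $0\in\mathcal G^\star_{1+\sigma}$.

In words, the origin remains an admissible operating point under exact state feedback when the disturbance set is enlarged by the factor $1+\sigma$.

**Definition 2.** The *relative noise level* is
$$m^\star=\inf\{m>0\mid\Delta\mathcal M\times\{0\}\subseteq m\,\Delta\mathcal G^\star\}.$$

**Proposition 1 (Limits for all controllers).** If a causal controller makes every run from $x_0$ safe, then $x_0\in\mathcal C^\star$. If it is *certified* at some $\hat x_0$, meaning that every run with this first measurement is safe, then $m^\star\le1$.

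*Proof.* In both cases, the pairs visited in these runs form a $1$-invariant subset of $\mathcal S$, so they lie in $\mathcal G^\star$. In the second case they include $(\hat x_0-\mathcal M)\times\{u_0\}$. Taking differences proves the claim. ∎

We seek a recursively feasible and safe scheme that approaches both limits and is ISS in the following sense.

**Definition 3.** The closed loop is *exponentially ISS* with region of attraction $\mathcal X_0$ if there are $C<\infty$ and $\rho\in(0,1)$ such that every run from $x_0\in\mathcal X_0$ satisfies
$$|x_k|\le C\Big(\rho^k|x_0|+\max_{j<k}\rho^{k-j}|d_j|+\max_{j\le k}\rho^{k-j}|\mu_j|\Big). \tag{3}$$

## III. ELLIPSOIDS AND PEAK GAINS

Two classical facts connect constraint sets with quadratic estimates.

**Lemma 1 (John [17]).** Every origin-symmetric convex body $\mathcal A\subset\mathbb R^r$ satisfies $\mathcal B\subseteq\mathcal A\subseteq\sqrt r\,\mathcal B$ for some ellipsoid $\mathcal B$ centered at the origin.

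**Lemma 2 (Peak gain, cf. [15]).** Let $Y(\zeta)=\sum_{j\ge0}Y_j\zeta^j$ be a matrix function analytic near the closed unit disc. If $[Y_{i+j+1}]_{i,j\ge0}$ has rank at most $r$, then $\|Y_0\|\le\|Y\|_\infty$ and $\sum_{j\ge1}\|Y_j\|\le2r\|Y\|_\infty$.

*Proof.* The first bound is Cauchy's estimate. The Hankel operator has norm at most $\|Y\|_\infty$, hence nuclear norm at most $r\|Y\|_\infty$. This bounds the sum of the norms of its diagonal blocks $Y_1,Y_3,\dots$, and likewise that of its superdiagonal blocks $Y_2,Y_4,\dots$. ∎

The rank condition holds for systems with $r$ states and for scalar rational functions of degree $r$.

## IV. DATA-DRIVEN STOCHASTIC MPC WITH DISTURBANCE RECONSTRUCTION

Throughout this section, fix a compact $1$-invariant polytope $\mathcal G$ with the origin in its interior, and $\bar m\in(0,1/2]$ with
$$\Delta\mathcal M\times\{0\}\subseteq\bar m\,\Delta\mathcal G. \tag{4}$$

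### A. Nominal and error dynamics

Apply Lemma 1 to $\Delta\mathcal G$ and $\Delta\mathcal D$. Completing the square gives coordinates for $x$ and $d$, and a substitution $u=K_0x+T_0v$, in which both ellipsoids are unit balls. We use these coordinates from now on. The dynamics become
$$x^+=A_0x+B_0\xi,\qquad \xi=(v,d),\quad A_0=A+BK_0,\quad B_0=[BT_0\ \ E].$$

Invariance implies $[A\ B]\Delta\mathcal G\oplus E\Delta\mathcal D\subseteq\pi\Delta\mathcal G$. This has two consequences:

- **(a)** $\|[A_0\ B_0]\|\le\sqrt n$.
- **(b)** From every $|x_0|\le1$ there is a trajectory with $d=0$ and $|(x_j,\xi_j)|\le\sqrt n$ for all $j$.

We now treat the disturbance as a second input. Let $X$ be the stabilizing Riccati solution for the stage cost $|x|^2+|\xi|^2$, and set
$$K=-(I+B_0^\top XB_0)^{-1}B_0^\top XA_0,\qquad F=A_0+B_0K.$$
The matrix $F$ is Schur stable. Its decay may be arbitrarily slow, but its peak gains are uniformly bounded.

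**Lemma 3 (Uniform gains).** Let
$$\gamma=\|I+B_0^\top XB_0\|^{1/2},\qquad h=\sum_{j\ge0}\|F^jB_0\|,\qquad\kappa=\sup_{j\ge0}\|F^j\|.$$
Then $\|(\zeta I-F)^{-1}B_0\|_\infty\le\gamma$ and $\gamma,\ h,\ \|K\|,\ \kappa\lesssim1$.

*Proof.* For $\xi=Kx+r$, the Riccati equation gives
$$|x|^2+|\xi|^2+(x^+)^\top Xx^+-x^\top Xx=r^\top(I+B_0^\top XB_0)r.$$
So the map $r\mapsto(x,\xi)$ has $\ell_2$ gain $\gamma$, which proves the first claim. Its Markov parameters are $Y_{j+1}=[I\ \ K^\top]^\top F^jB_0$, and Lemma 2 gives $h\le\sum_{j\ge1}\|Y_j\|\le2n\gamma$.

The identities $X=I+F^\top XA_0$ and $K^\top=-F^\top XB_0$ show that every trajectory satisfies
$$Xx_j=x_j+K^\top\xi_j+F^\top Xx_{j+1}.$$
Iterating along the bounded trajectory in (b) yields
$$B_0^\top Xx_0=\sum_{j\ge0}Y_{j+1}^\top\begin{bmatrix}x_j\\ \xi_j\end{bmatrix},\qquad\text{hence}\qquad\|B_0^\top X\|\le2n^{3/2}\gamma.$$
By (a), $\gamma^2\le1+2n^2\gamma$ and $\|K\|\le2n^2\gamma$. Thus $\gamma\le3n^2$.

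Along the same trajectory,
$$F^kx_0=x_k-\sum_{j<k}F^{k-1-j}B_0(\xi_j-Kx_j),$$
so $\kappa\le\sqrt n\,(1+h(1+\|K\|))$. ∎

Split $Kx=(K_vx,K_dx)$ and put $K_u=K_0+T_0K_v$, so that $F=A+BK_u+EK_d$. At time $k+1$ the controller knows
$$w_k=\hat x_{k+1}-A\hat x_k-Bu_k=Ed_k+\mu_{k+1}-A\mu_k. \tag{5}$$
This is the extended disturbance of [1]. We use it to select a value $\hat d_k\in\mathcal D$ that drives a nominal state. With $z_0=\hat x_0$ and $e_k=\hat x_k-z_k$, set
$$u_k=\bar u_k+K_ue_k,\qquad z_{k+1}=Az_k+B\bar u_k+E\tilde d_k,\qquad\tilde d_k=\hat d_k-K_de_k. \tag{6}$$
Whatever the nominal inputs $\bar u_k$ are,
$$e_{k+1}=Fe_k+w_k-E\hat d_k,\qquad e_0=0. \tag{7}$$

Measurement noise does not accumulate in (7). By (4), the pair $(x,u)=(\mu_j,0)$ has coordinates $(\mu_j,v_j)$ of norm at most $\bar m\sqrt n$. Therefore
$$w_j-Ed_j=\mu_{j+1}-F\mu_j-B_0\big((v_j,0)-K\mu_j\big).$$
The first two terms telescope. For all $l\ge0$ and $i\le k$, we obtain
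$$\Big|F^l\sum_{j=i}^kF^{k-j}(w_j-Ed_j)\Big|\le\nu:=\bar m\sqrt n\,\big(2\kappa+h(1+\|K\|)\big), \tag{8}$$
and $\bar m\le\nu\lesssim\bar m$.

### B. Reconstruction of the disturbance

It remains to choose $\hat d_k\in\mathcal D$ so that the response to $d_k-\hat d_k$ is small. Only a few time scales matter for this. Let $\lambda_1,\dots,\lambda_{n_x}$ be the eigenvalues of $F$, and let $\delta_i=1-|\lambda_i|$.

**Lemma 4 (Time scales).** For every integer $T\ge1$,
$$T\|F^{T-1}E\|\lesssim\sum_{i=1}^{n_x}\min\{\delta_iT,\ (\delta_iT)^{-1}\}.$$

The proof is in the Appendix.

Call a level $s\in\mathbb N_0$ *active* if $\bar m\le\delta_i2^s\le1/\bar m$ for some $i$. The active levels are $s_1<\dots<s_J$, with $1\le J\le n_x(2\log(1/\bar m)+1)$.

A *block* of level $s$ is an integer interval $[l2^s,(l+1)2^s)$. Let $k_s$ be the first index of the level-$s$ block containing $k$. Define
$$t_s(k)=2^{s+1}-1-(k-k_s),\qquad\hat y_s(k)=\sum_{j=k_s}^kF^{t_s(j)-1}(w_j-E\hat d_j).$$
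Within each block, $t_s$ counts down from $2^{s+1}-1$ to $2^s$. Set
$$b=\max\Big\{\nu,\ \sqrt n\sup_{T\ge1}T\|F^{T-1}E\|\Big\},\qquad\Gamma=4\sqrt{b/\nu},$$
$$q=\lceil J\log\Gamma\rceil+2,\qquad\theta=3q\sqrt{b\nu},\qquad f(y)=\max\{|y|-\theta,0\}^q.$$
The filter selects the minimizer of least norm of the convex problem
$$\min_{\hat d_k\in\mathcal D}\ \sum_{i=1}^J\Gamma^{-i}\,t_{s_i}(k)\,f\big(\hat y_{s_i}(k)\big). \tag{9}$$
It stores $J$ vectors and a clock. The weights $\Gamma^{-i}$ give priority to fast levels. The large exponent $q$ prevents their noise from overriding slow levels.

For the analysis, define the noise-free block sums
$$y_s(k)=\sum_{j=k_s}^kF^{t_s(j)-1}E(d_j-\hat d_j).$$
By (8), $|\hat y_s(k)-y_s(k)|\le\nu$.

**Lemma 5 (Block sums).** For every active $s$ and every $k$, $|y_s(k)|\le3\theta$.

*Proof.* We write the index $i$ in place of $s_i$. Put
$$r_i(j)=\max\{|y_i(j)|-\theta,0\},\qquad g_i(j)=t_i(j)F^{t_i(j)-1}E(d_j-\hat d_j).$$
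Then $|g_i(j)|\le b$. Since the true disturbance is feasible in (9), first-order optimality gives
$$\sum_{i=1}^J\Gamma^{-i}\langle\nabla f(\hat y_i(j)),g_i(j)\rangle\le0. \tag{10}$$

Fix a finite time horizon. Let $Z=r_\ell(k)$ be the largest value of $r_i(j)$ over this horizon and all active levels. We show $Z\le2\theta$, and may assume $Z\ge\theta$.

Let $I$ be the part of the level-$s_\ell$ block of $k$ up to time $k$, so that $|I|\le2^{s_\ell}$. For each $i\le\ell$, the interval $I$ splits into initial segments of level-$s_i$ blocks. On such a segment $[j_0,j_1]$, the block sum starts from zero. Convexity of $f$ and summation by parts give
$$\sum_{j=j_0}^{j_1}\langle\nabla f(y_i(j)),g_i(j)\rangle\ge t_i(j_1)r_i(j_1)^q+\sum_{j=j_0}^{j_1-1}r_i(j)^q\ge\frac{2^{s_i}}2r_i(j_1)^q+\frac12\sum_{j=j_0}^{j_1}r_i(j)^q.$$
Hence $\Sigma:=\sum_{j\in I}\sum_{i\le\ell}\Gamma^{-i}\langle\nabla f(y_i(j)),g_i(j)\rangle$ satisfies
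$$\Sigma\ge\tfrac12\,2^{s_\ell}\Gamma^{-\ell}Z^q+\tfrac12\sum_{j\in I}\sum_{i\le\ell}\Gamma^{-i}r_i(j)^q. \tag{11}$$

For an upper bound, note that $\nu\le\theta/(3q)$, so $(1+\nu/\theta)^q\le1.4$. Also $\|\nabla^2f(y)\|\le q^2\max\{|y|-\theta,0\}^{q-2}$ and $bq^2\nu=\theta^2/9$. Thus, at each time $j\in I$,
$$|\langle\nabla f(y_i)-\nabla f(\hat y_i),g_i\rangle|\le bq^2\nu\,(r_i+\nu)^{q-2}\le\tfrac12(r_i^q+\theta^q).$$
For the slower levels, $bq/\theta=\Gamma/12$ and $\Gamma\ge4$ give
$$\sum_{i>\ell}\Gamma^{-i}|\langle\nabla f(\hat y_i),g_i\rangle|\le\tfrac43\Gamma^{-\ell-1}bq\,(Z+\nu)^{q-1}\le\tfrac14\Gamma^{-\ell}Z^q.$$
Combining these two estimates with (10) and $\sum_i\Gamma^{-i}\le1/3$, we obtain
$$\Sigma\le\tfrac12\sum_{j\in I}\sum_{i\le\ell}\Gamma^{-i}r_i(j)^q+2^{s_\ell}\big(\tfrac16\theta^q+\tfrac14\Gamma^{-\ell}Z^q\big).$$
On comparison with (11), the double sums and the block length cancel. This leaves $Z^q\le\Gamma^J\theta^q\le(2\theta)^q$. ∎

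### C. Tightening of the constraints

**Theorem 1 (Uniform tube).** There is an absolute constant $c_0\ge0$ with the following property. Let $\eta=n^{c_0}\sqrt{\bar m}\log^3(1/\bar m)$. Under (4), (6) and (9), for all nominal inputs, all $d_k\in\mathcal D$ and all $\mu_k\in\mathcal M$,
$$(x_k,u_k)-(z_k,\bar u_k)\in\eta\,\Delta\mathcal G,\qquad\tilde d_k\in\mathcal D\oplus\eta\,\Delta\mathcal D\qquad(k\ge0).$$

*Proof.* Fix $k$. Call a level-$s$ block with last index $j_1$ *eligible* if $k-j_1\ge2^s-1$. Every singleton in $[0,k]$ is eligible, so the maximal eligible blocks partition $[0,k]$.

The parent of a maximal block is not eligible, which forces $k-j_1<3\cdot2^s-1$. The partition therefore contains at most two blocks of each level. Such a block contributes $F^{k-j_1-2^s+1}y_s(j_1)$ to $\sum_{j\le k}F^{k-j}E(d_j-\hat d_j)$.

For active levels we use Lemma 5. For the other levels we use $|y_s(j_1)|\le\kappa\sqrt n\,2^s\|F^{2^s-1}E\|$. Lemma 4 and summation of geometric series give
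$$\sum_{s\text{ inactive}}2^s\|F^{2^s-1}E\|\lesssim\bar m.$$
By Lemmas 3 and 4, $b\lesssim1$, $J\lesssim\log(1/\bar m)$ and $q\lesssim\log^2(1/\bar m)$. Equations (7) and (8) now yield
$$|e_{k+1}|\lesssim\nu+J\theta+\bar m\lesssim\sqrt{\bar m}\log^3(1/\bar m).$$

Finally, $(x_k,u_k)-(z_k,\bar u_k)=(e_k,K_ue_k)-(\mu_k,0)$ has norm at most $(1+\|K\|)|e_k|+\bar m\sqrt n$ in the coordinates $(x,v)$. Likewise $|\tilde d_k-\hat d_k|\le\|K\||e_k|$. The claim follows because $\Delta\mathcal G$ and $\Delta\mathcal D$ contain the unit balls. ∎

### D. Predictive controller

Let $\mathcal C=\pi\mathcal G$, with gauge $\psi(z)=\min\{t\ge0\mid z\in t\mathcal C\}$. For weights $Q,R,P\succ0$ and a factor $\rho_0\in(0,1)$, the optimal control problem is the quadratic program
$$\begin{aligned}\min_\alpha\quad&\sum_{l=0}^{L-1}\big(z_{l|k}^\top Qz_{l|k}+\bar u_{l|k}^\top R\bar u_{l|k}\big)+z_{L|k}^\top Pz_{L|k}\\ \text{s.t.}\quad&\bar u_{\cdot|k}=H_u\alpha,\quad0=H_d\alpha,\quad z_{\cdot|k}=H_x\alpha,\quad z_{0|k}=z_k,\\&(z_{l|k},\bar u_{l|k})\in\mathcal G\quad(0\le l<L),\\&z_{1|k}\in\rho_0\,\psi(z_k)\,\mathcal C.\end{aligned} \tag{12}$$
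The first-step constraint is contractive in the sense of [16]. Unlike the stability argument of [1], ours does not need a shifted solution to satisfy this constraint.

**Algorithm 1.**

*Offline:* Choose $\mathcal G$, $\rho_0$ and $\bar m$ as in Section V. Compute $K$, the active levels and the parameters of (9).

*Online, at each time $k$:*

1. Measure $\hat x_k$.
2. If $k=0$, set $z_0=\hat x_0$. Otherwise compute $w_{k-1}$, $\hat d_{k-1}$ and $z_k$ from (5), (9) and (6).
3. Solve (12), set $\bar u_k=\bar u_{0|k}$, and apply $u_k=\bar u_k+K_u(\hat x_k-z_k)$.

## V. RECURSIVELY FEASIBLE AND STABLE DESIGN

Fix $\varepsilon\in(0,1/2]$ and put $\varepsilon'=\varepsilon\sigma/9$.

**Lemma 6 (Constraint polytope).** Under Assumptions 2 and 3, there are $\rho_0\in(0,1)$ and a polytope $\mathcal G$ with the origin in its interior such that
$$(1-\varepsilon)\mathcal G^\star\oplus\tfrac{\varepsilon'}a\Delta\mathcal G^\star\subseteq\mathcal G\subseteq(1-\varepsilon')\mathcal S, \tag{13}$$
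$$[A\ B]\mathcal G\oplus(1+\varepsilon')E\mathcal D\subseteq\rho_0\,\pi\mathcal G. \tag{14}$$

*Proof.* Take a stabilizing gain and a small Lyapunov ellipsoid for it. Thicken the graph of the gain over this ellipsoid slightly in the input direction. This gives a compact convex neighborhood $\mathcal N\subseteq\mathcal S$ of the origin with $[A\ B]\mathcal N\subseteq\operatorname{int}\pi\mathcal N$. Define
$$\mathcal G'=(1-\varepsilon)\mathcal G^\star\oplus(\varepsilon-4\varepsilon')\mathcal G^\star_{1+\sigma}\oplus\tfrac{\varepsilon'}a\Delta\mathcal G^\star\oplus\varepsilon'\mathcal N.$$
Each summand contains the origin, and $\mathcal G'\subseteq(1-2\varepsilon')\mathcal S$.

Invariance parameters combine linearly under Minkowski sums, and $\Delta\mathcal G^\star$ is $0$-invariant. Moreover,
$$1-\varepsilon+(\varepsilon-4\varepsilon')(1+\sigma)\ge1+\varepsilon'.$$
Therefore $[A\ B]\mathcal G'\oplus(1+\varepsilon')E\mathcal D$ is a compact subset of $\operatorname{int}\pi\mathcal G'$. Every sufficiently close outer polytopic approximation of $\mathcal G'$ satisfies (13) and (14). ∎

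With $c=c_0+3$, the noise condition is that some $m\in(0,1/4]$ satisfies
$$m^\star\le m,\qquad n^c\sqrt m\,\log^3(1/m)\le\frac{\varepsilon\sigma}a. \tag{15}$$
We run Algorithm 1 with the polytope of Lemma 6 and $\bar m=2m$.

### A. Recursive feasibility

**Theorem 2 (Recursive feasibility and safety).** Let Assumptions 1–3 and (15) hold. If $\hat x_0\in\mathcal C$, then (12) is feasible at all times and every run is safe. The condition $\hat x_0\in\mathcal C$ holds whenever $x_0\in(1-\varepsilon)\mathcal C^\star$.

*Proof.* The set $\mathcal G$ is $1$-invariant by (14), and (4) holds because $\mathcal G\supseteq\frac12\mathcal G^\star$. So Theorem 1 applies. From (15) and $n^3\ge27$ we get $m\le\eta\le\varepsilon'/a$.

Suppose $z_k\in\mathcal C$, and write $z_k=\psi(z_k)z'$ with $z'\in\mathcal C$. By (14), there is an undisturbed trajectory from $z'$ whose pairs stay in $\mathcal G$ and whose first successor lies in $\rho_0\mathcal C$. Scaling it by $\psi(z_k)\le1$ gives a feasible point of (12).

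Theorem 1 gives $\tilde d_k\in(1+\varepsilon')\mathcal D$, so $z_{k+1}\in\mathcal C$ by (14). Feasibility for all $k$ follows by induction. By Theorem 1 and (13),
$$(x_k,u_k)\in(1-\varepsilon')\mathcal S\oplus\eta\,\Delta\mathcal S\subseteq\mathcal S.$$
Finally, $\mathcal M\subseteq m\,\pi\Delta\mathcal G^\star$ and (13) imply $(1-\varepsilon)\mathcal C^\star\oplus\mathcal M\subseteq\mathcal C$. ∎

### B. Input-to-state stability

**Theorem 3 (ISS on a nearly maximal region).** Under Assumptions 1–3 and (15), the closed loop is exponentially ISS with region of attraction $\mathcal X_0=\mathcal C\ominus\mathcal M$, and
$$(1-\varepsilon)\mathcal C^\star\subseteq\mathcal X_0\subseteq\mathcal C^\star.$$

*Proof.* The inclusions follow from Theorem 2 and Proposition 1. In this proof, $C$ denotes constants that may depend on the plant and the design.

Let $T=2^{s_J}$. All active block sums restart at multiples of $T$. Suppose $|w_j|\le\theta/(\kappa T)$ from the last restart up to time $k$. By induction, the choice $\hat d_j=0$ then gives the value zero in (9) at each of these times, so $\hat d_k=0$. Otherwise we still have $|\hat d_k|\le\sqrt n$. In both cases,
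$$|\hat d_k|\le C\max\{|w_j|\mid j\ge0,\ k-T<j\le k\}.$$

Choose $\rho<1$ larger than both $\rho_0$ and the spectral radius of $F$. Put $W_k=\max_{j<k}\rho^{k-j}|w_j|$, with $W_0=0$. Then $|\hat d_k|\le CW_{k+1}$. Summing (7) gives $|e_k|\le CW_k$, and so $|\tilde d_k|\le CW_{k+1}$.

The first-step constraint and subadditivity of $\psi$ yield
$$\psi(z_{k+1})\le\rho_0\psi(z_k)+CW_{k+1},\qquad\text{hence}\qquad|z_k|\le C\rho^k|\hat x_0|+CW_k.$$
Now (3) follows from $x_k=z_k+e_k-\mu_k$ and (5). ∎

**Remark 1.** Condition (15) holds once $m^\star$ is below the reciprocal of a fixed polynomial in $n,a,1/\sigma,1/\varepsilon$. Since $m^\star$ scales linearly with $\mathcal M$, Proposition 1 shows that no certified controller tolerates more noise by more than this polynomial factor, on any plant satisfying the assumptions.

**Remark 2.** The constant $c$ is large, and we claim optimality neither for it nor for the power of $m$. On a particular plant, [1] may certify more noise than (15), within the factor of Remark 1. The constants in (3) and the number of facets of $\mathcal G$ depend on the plant.

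## VI. ON THE CASE OF LINEAR OBSERVERS

We now show that a nonlinear filter such as (9) cannot be replaced by an LTI one. Consider an observer of any order,
$$z_{k+1}=Az_k+Bu_k+\omega_k,\qquad\omega_k=\sum_{j=0}^kL_jw_{k-j},\qquad z_0=\hat x_0.$$
This includes Luenberger observers, as in [8]. It also includes the choice $z_k=\hat x_k$ of [1], for which $\omega_k=w_k$.

An *invariant tube design* consists of sets $\mathcal E$ and $\Omega$ containing all possible values of $x_k-z_k$ and $\omega_k$, respectively, and a nonempty set $\mathcal H\subseteq\mathcal S\ominus(\mathcal E\times\{0\})$ with $[A\ B]\mathcal H\oplus\Omega\subseteq\pi\mathcal H$.

Let $n_x=n_u=n_d=r\ge3$, $2\le\beta<r$ and $m>0$. Let $\mathcal D$ be the unit $\ell_1$ ball, and take
$$A=I,\qquad B=E=\operatorname{diag}(\tau,\tau^2,\dots,\tau^r),\qquad\mathcal U=\beta\mathcal D,$$
$$\bar{\mathcal X}=[-1,1]^r,\qquad\mathcal Z=\tfrac12\bar{\mathcal X},\qquad\mathcal M=\tfrac m2\bar{\mathcal X}.$$

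**Proposition 2.** For all sufficiently small $\tau>0$, this plant satisfies Assumptions 2 and 3 with $a=2$, $\sigma=1$ and $m^\star\le m$. No LTI observer admits an invariant tube design for it.

*Proof.* For $\tau\le1/4$, the set $\{(y+Ed,-d)\mid y\in\mathcal Z,\ d\in2\mathcal D\}$ is a $2$-invariant subset of $\mathcal S$ containing $\mathcal Z\times\{0\}$. This proves the first claim.

Suppose a design exists. Since $0\in\mathcal E$ and $\mathcal H\ne\emptyset$, every entry of $x_k-z_k$ has modulus at most $2$. Each constant $\omega\in\Omega$ can be rejected with bounded $z$, so averaging over time gives $-\omega\in E\mathcal U$. Hence
$$\|E^{-1}\omega_k\|_1\le\beta. \tag{16}$$

Put $S_i(t)=\sum_{j<t}[L_j]_{ii}$ and $T_i=\lceil\tau^{-i-1/2}\rceil$. Let $\mathbf e_i$ be the $i$th unit vector. We use three test signals.

First let $d_k\equiv\mathbf e_i$ and $\mu_k\equiv0$. The error bound gives $\tau^i\sum_{t=1}^{T_i}(1-S_i(t))\le2$. So $S_i(t_i)\ge1-2\sqrt\tau$ for some $t_i\le T_i$.

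Next let $d_k\equiv0$ and $\mu_k=\frac{mk}{2t}\mathbf e_i$ for $k\le t$. Then (16) gives $|S_i(t)|\le2\beta t\tau^i/m$, which is at most $4\beta\sqrt\tau/m$ for $t\le T_{i-1}$. For small $\tau$ it follows that $t_i>T_{i-1}$, and the intervals $[T_{i-1},t_i)$ are disjoint.

Finally, let $\mu\equiv0$, fix $k=T_r$ and choose signs $\varsigma\in\{\pm1\}^r$. Set $d_{k-j}=\varsigma_i\mathbf e_i$ for $j\in[T_{i-1},t_i)$, and $d=0$ at all other times. Averaging $\varsigma^\top E^{-1}\omega_k\le\beta$ over the signs gives
$$\beta\ge\sum_{i=1}^r\big(S_i(t_i)-S_i(T_{i-1})\big)\ge r\big(1-2\sqrt\tau-4\beta\sqrt\tau/m\big).$$
This contradicts $\beta<r$ for small $\tau$, independently of the observer. ∎

Take $r=3$, $\beta=2$ and any $m\le1/4$ satisfying the second inequality in (15). Theorems 2 and 3 then apply for every small $\tau$, while these linear designs have no feasible state. The scheme of [1] already fails at (16), which for $\omega_k=w_k$ requires $m\le\beta\tau$.

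## VII. CONCLUSION

With exact offline data and a positive disturbance margin, one relative sensor accuracy suffices for recursively feasible and ISS predictive control on nearly the whole region available under exact state feedback. This accuracy depends only on the dimension, the margin, the asymmetry of the sets and the accepted loss of region. The best exponents in (15), and a corresponding statement for inexact offline data, remain open.

## APPENDIX: PROOF OF LEMMA 4

Fix $T$. Call $\lambda_i$ *slow* if $\delta_iT\le1$ and *fast* otherwise. Let $\phi$ be the finite Blaschke product whose zeros are the slow eigenvalues, counted with multiplicity. Normalize it by $\phi(0)=\prod_{\rm slow}|\lambda_i|$, with $\phi=1$ if there are none. With $g=\phi(2-\phi)$,
$$F^{T-1}E=F^{T-1}(I-\phi(F))^2E+F^{T-1}g(F)E. \tag{17}$$

*First term.* By Cauchy's formula, it equals
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\zeta^{T-1}(1-\phi(\zeta))^2(\zeta I-F)^{-1}E\,d\zeta.$$
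The mean of $|1-\phi|^2$ on the circle is $2-2\phi(0)\le2\sum_{\rm slow}\delta_i$. By Lemma 3, the norm of this term is at most $2\gamma\sum_{\rm slow}\delta_i$.

*Second term.* The matrix $g(F)$ annihilates the generalized eigenspaces of the slow eigenvalues. So the term vanishes if no eigenvalue is fast. Otherwise, let $\delta=\min_{\rm fast}\delta_i$ and $Y_j=F^jg(F)E$.

The function $g$ has degree at most $2n$, and $\|g\|_\infty\le3$. Lemma 2, applied to its Taylor coefficients, gives $\|g(F)\|\le3\kappa(4n+1)$. Hence
$$Y(\zeta)=\sum_{j\ge0}Y_j\zeta^j=g(F)(I-\zeta F)^{-1}E$$
satisfies $\|Y\|_\infty\lesssim1$.

The range of $g(F)$ lies in the fast invariant subspace. Thus $Y$ is a matrix polynomial, of degree less than the number of fast eigenvalues, divided by $\prod_{\rm fast}(1-\lambda_i\zeta)$. Define
$$\chi(\zeta)=\prod_{\rm fast}\frac{\zeta-\bar\lambda_i}{1-\lambda_i\zeta}.$$
Then $Y/\chi$ is analytic on $|\zeta|\ge1$, including infinity, and $|\chi|=1$ on the unit circle. The maximum principle gives $\|Y(\zeta)\|\le|\chi(\zeta)|\,\|Y\|_\infty$ for $|\zeta|\ge1$.

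Let $\varrho=1+\delta/(4n)$. The function $Y$ has no pole in $|\zeta|\le\varrho$, and on $|\zeta|=\varrho$,
$$|\chi(\zeta)|\le\prod_{\rm fast}\frac{\varrho-|\lambda_i|}{1-|\lambda_i|\varrho}\le\Big(\frac{4n+1}{4n-1}\Big)^n\le2.$$
Lemma 2 applied to $Y(\varrho\zeta)$ now gives $\sum_j\varrho^j\|Y_j\|\lesssim1$.

For $j<T$ we have $\|Y_{T-1}\|\le\kappa\|Y_j\|$ and $j+1\le\varrho^j/(\varrho-1)$. Therefore
$$\frac{T^2}2\|Y_{T-1}\|\le\kappa\sum_{j<T}(j+1)\|Y_j\|\lesssim\frac1\delta.$$
Multiplying (17) by $T$ and adding the two bounds proves the lemma. ∎
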